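\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cone}{cone}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
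\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Termination of Recursive Affine Programs with Inequation Guards Reduces to the Skolem Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of the form $h\neq 0$, with $h$ a polynomial, are the guards that algebraic methods of program analysis handle most readily. They are expressive even when all assignments are affine. A single branch encodes the Skolem problem for linear recurrences, and several branches encode reset Petri nets, so that the ideal of polynomial invariants is not computable.

We show that for termination, neither branching, nor singular assignments, nor recursion leads beyond the Skolem problem. We consider nondeterministic programs over the rational numbers with arbitrary affine assignments, polynomial inequation guards, and recursive procedures with local variables. We prove that if such a program has an infinite run from a rational state, then it has one whose sequence of instructions is ultimately periodic. Termination from a given rational state is therefore Turing equivalent to the Skolem problem, which recent preprints show to be decidable. The proof extracts an algebraic group from the run and steers a new run through that group, using a uniform bound on the integer zeros of $p$-adic exponential polynomials.
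\end{abstract}

\section{Introduction}

A loop terminates when none of its executions goes on forever. Bayarmagnai, Mohammadi and Pr\'ebet~\cite{BMP} study branching polynomial loops guarded by inequations, and compute all their invariants in a prescribed finite-dimensional space. Their exact termination criterion, however, concerns guards that are equations. In that case the non-terminating states form a variety, which a descending chain reaches after finitely many steps. For an inequation, the states that stop within a given number of steps form an \emph{ascending} chain of varieties, which need not stabilize. In this paper we treat inequation guards when the assignments are affine.

To be specific, let $\ab\in\Q^n$, let $h\in\Q[\xb]=\Q[x_1,\dots,x_n]$, and let $F_1,\dots,F_k$ be affine self-maps of $\Q^n$. Following~\cite{BMP}, we write $\mL(\ab,h,(F_1,\dots,F_k))$ for the loop
\begin{center}
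\fbox{\begin{minipage}{0.55\linewidth}
\begin{algorithmic}
\State $\xb\gets\ab$
\While{$h(\xb)\neq 0$}
\State choose any $i\in\{1,\dots,k\}$
\State $\xb\gets F_i(\xb)$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}
For $k=1$ the successive values of $h$ form a linear recurrence sequence. Termination is then the \emph{Skolem problem}, which asks whether a given rational linear recurrence sequence has a zero. For general $k$ it is undecidable whether \emph{some} execution stops, by the matrix encoding of Post's correspondence problem~\cite{Pat}. We ask whether \emph{all} executions stop. It is convenient to give each branch its own guard.

\begin{definition}
A \emph{command} is a pair $c=(h_c,F_c)$, where $h_c\in\Q[\xb]$ and $F_c$ is an affine self-map of $\Q^n$, possibly singular. For a word $w=c_1\cdots c_l$ of commands, put
\[
F_w=F_{c_l}\circ\dots\circ F_{c_1},\qquad h_w=\prod_{i=1}^{l}h_{c_i}\circ F_{c_1\cdots c_{i-1}}.
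\]
The word $w$ is \emph{enabled} at $\ab$ if $h_w(\ab)\neq0$. An infinite word is enabled at $\ab$ if all its finite prefixes are.
\end{definition}

\noindent\textbf{Related works.}
Invariants of bounded degree are computable in the presence of inequation guards~\cite{MOS,BMP}. The full invariant ideal is computable for affine programs without guards~\cite{HOPW}, by an extension of the algorithm of~\cite{DJK} for matrix groups. For single-path polynomial loops, computing it is Skolem-hard~\cite{MMK}, and halting under an inequality guard is undecidable~\cite{Moo}.

A decrement in a Petri net is a command with guard $x_i\neq0$, and a reset is a singular assignment. Termination is decidable for vector addition systems~\cite{KM}, for reset nets~\cite{DFS}, and for pushdown vector addition systems~\cite{LPS}. These results rest on monotonicity with respect to a well-quasi-order~\cite{FS}, which implies that every infinite run has a segment that can be repeated forever. Arbitrary matrices and polynomial guards come with no such order. Tests against constants have been studied for one counter in~\cite{ACPSW,CLSW}.

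The Skolem problem was open for decades. Its decidability is the subject of two preprints of December 2026, by Jian and He~\cite[Corollary~1.2]{JH} and by Baccetti~\cite[Theorem~1.1]{Bac}. They settle the case $k=1$ of our question.

\medskip
\noindent\textbf{Our contributions.}
Our main result says that non-termination always has a periodic witness. The set of commands need not be finite, and this is what allows us to treat recursion.

\begin{theorem}\label{thm:main}
Let $c_1c_2c_3\cdots$ be an infinite word of commands that is enabled at $\ab\in\Q^n$. Then there are finite words $u$ and $w$ over $\{c_1,c_2,\dots\}$, with $w$ nonempty, such that $uw^\omega=uww\cdots$ is enabled at $\ab$.
\end{theorem}

\begin{theorem}\label{thm:skolem}
Termination from a given rational state, for nondeterministic recursive programs over $\Q$ with affine assignments and polynomial inequation guards (Definition~\ref{def:program}), is Turing equivalent to the Skolem problem.
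\end{theorem}

Together with~\cite{JH} or~\cite{Bac}, Theorem~\ref{thm:skolem} makes this termination problem decidable. None of our proofs depends on those preprints. In contrast with monotone systems, the period in Theorem~\ref{thm:main} cannot always be obtained by repeating a segment where it occurs.

\begin{example}
Let $n=1$, and let $c_j$ have guard $\prod_{l=j}^{2j-1}(x-l)$ and assignment $x\mapsto x+1$. The word $c_1c_2\cdots$ is enabled at $0$. If a segment $c_{i+1}\cdots c_j$ is repeated, then $c_j$ is applied at $2j-i-1$, where its guard vanishes. Nevertheless $c_1c_2c_1^\omega$ is enabled.
\end{example}

In Section~\ref{sec:group} we recombine segments of the run into words that act invertibly on a subspace. They generate a matrix group, which need not be finitely generated. In Section~\ref{sec:walls} we isolate the parts of a guard that behave like a test on a counter, and call them walls. Section~\ref{sec:zeros} contains the counting estimate. In Section~\ref{sec:run} we use it to avoid everything except walls, and we find a route that stays away from the walls. Section~\ref{sec:algo} gives the algorithm, and extends it to parametric initial values, real inputs and some nonlinear assignments.

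\section{From an infinite run to a matrix group}\label{sec:group}

This section removes the singular assignments. Varieties are taken over $\C$. The words closed, dense, irreducible and connected refer to the Zariski topology unless we say $p$-adic. We use standard facts on linear algebraic groups from~\cite{Bor}. Adding a variable with constant value $1$, we may assume that all the maps $F_c$ are linear.

\begin{definition}
A sequence of points of an irreducible variety $Y$ is \emph{generic in $Y$} if each proper closed subset of $Y$ contains the $m$th term for only finitely many $m$.
\end{definition}

Every sequence in an affine space has a generic subsequence: take a minimal closed set that contains the $m$th term for infinitely many $m$. A morphism maps a generic sequence to a sequence that is generic in the closure of the image. The use of products of constant rank in the next proof is familiar from matrix semigroups; see~\cite{HOPW}.

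\begin{proposition}\label{prop:reduce}
Let $c_1c_2\cdots$ be enabled at $\ab$. There are a prefix $u_0$, a subspace $V\subset\Q^n$ containing $\bb=F_{u_0}(\ab)$, and nonempty words $e_1,e_2,\dots$ over $\{c_1,c_2,\dots\}$ such that:
\begin{itemize}
\item[$(a)$] each $e_m$ is enabled at $\bb$, and $F_{e_m}$ restricts to an automorphism $g_m$ of $V$;
\item[$(b)$] the sequence $(g_m)$ is generic in an irreducible closed subset $Y$ of $\GL(V\otimes\C)$ that contains the identity.
\end{itemize}
\end{proposition}

\begin{proof}
For $i<j$, let $s_{ij}=c_{i+1}\cdots c_j$, let $M_{ij}$ be its matrix, and let $\ab_j=M_{0j}\ab$. By Ramsey's theorem there is an infinite set $J$ such that all $M_{ij}$ with $i<j$ in $J$ have the same rank. For $i<j<k$ in $J$, the identity $M_{ik}=M_{jk}M_{ij}$ shows that $\im M_{ik}=\im M_{jk}$ and that $M_{jk}$ is injective on $\im M_{ij}$. After deleting the first element of $J$, we thus have subspaces $V_j\ni\ab_j$ such that, for all $i<j$ in $J$, the matrix $M_{ij}$ has image $V_j$ and maps $V_i$ isomorphically onto $V_j$.

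Fix $i=\min J$, and for $j>i$ let $\iota_j\colon V_i\to\Q^n$ be the restriction of $M_{ij}$. Choose an infinite set $J'\subset J\setminus\{i\}$ along which $(\iota_j)$ is generic in some variety $Y'$, and fix $k<l$ in $J'$. Put $u_0=s_{0l}$ and $V=V_l$, so that $\bb=\ab_l$. For $m>l$ in $J'$ put
\[
e_m=s_{lm}\,s_{kl}.
\]
The formula $\Phi(\iota)=M_{kl}\circ\iota\circ\iota_l^{-1}$ defines a linear map from $\mathrm{Hom}(V_i,\Q^n)$ to $\mathrm{End}(V)$. It sends $\iota_m$ to the restriction of $F_{e_m}$, and it sends $\iota_k$ to the identity. The polynomial
\[
\iota\longmapsto \det\Phi(\iota)\cdot h_{s_{kl}}(\iota\,\ab_i)
\]
is nonzero at $\iota_k\in Y'$, hence at $\iota_m$ for all large $m\in J'$. This gives $(a)$ for these $m$. Renumber them, and let $Y$ be the invertible part of the closure of $\Phi(Y')$.
\end{proof}

\begin{example}\label{ex:factorial}
Let $\alpha\colon(x,y)\mapsto(x,x+y)$ and $\beta\colon(x,y)\mapsto(y,0)$. The run $\alpha\beta\alpha^2\beta\alpha^3\beta\cdots$ from $(1,0)$ passes through the points $(m!,0)$. Cutting it after each $\beta$, we obtain a line $V$ on which $g_m$ is a constant multiple of $m!$. So even for two commands there may be no prime $p$ modulo which infinitely many $g_m$ are invertible. For this reason we choose primes late, and make the $p$-adic estimates uniform in the starting point.
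\end{example}

We keep the data of Proposition~\ref{prop:reduce} until the end of Section~\ref{sec:run}, and identify $V$ with $\Q^r$. From now on the $e_m$ are called \emph{letters}, and words are words in these letters. We write $[w]$ for the restriction of $F_w$ to $V$, so that $[uw]=[w][u]$. Let $\Gamma\subset\GL_r(\Q)$ be the group generated by the $g_m$, and let $G$ be its closure. For a set $A$ of letters, $\Gamma_A$ is the subgroup generated by their matrices.

A \emph{hypersurface} is the zero set in $G$, possibly empty, of a rational polynomial in the matrix entries that does not vanish identically on $G$. We say that a word is enabled at $y\in G$ if it is enabled at $y\bb$. A letter $e$ is enabled exactly outside the hypersurface
\[
Z_e=\{y\in G: h_e(y\bb)=0\},
\]
and $1\notin Z_e$. To prove Theorem~\ref{thm:main}, it suffices to find an ultimately periodic word enabled at $1$. If $G$ is trivial then $e_1^\omega$ is such a word, so we assume that $G$ is nontrivial.

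\begin{lemma}\label{lem:escape}
The group $G$ is connected. For every proper closed subset $C\subset G$ there is a word $w_0$ such that, for all large $m$, the word $e_mw_0$ is enabled at $1$ and $[e_mw_0]\notin C$.
\end{lemma}

\begin{proof}
Let $Y_k$ be the closure of the $k$-fold product $Y\cdots Y$. These sets are irreducible, and they increase because $1\in Y$. They stabilize at a closed subsemigroup of $G$ containing every $g_m$. Such a semigroup is a group, so $Y_k=G$ for large $k$.

We prove the second claim for closed sets $C\not\supset Y_k$, by induction on $k$. For $k=1$ the empty word works. If $C\not\supset Y_{k+1}$, then $g_jY_k\not\subset C$ for some $j$. Since $Y_k$ is irreducible and $1\in Y_k\setminus Z_{e_j}$, the set $g_j^{-1}C\cup Z_{e_j}$ does not contain $Y_k$. Apply the induction hypothesis to this set, and append $e_j$.
\end{proof}

\begin{lemma}\label{lem:dense}
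There is a finite set $A$ of letters such that $\Gamma_A$ is dense in $G$.
\end{lemma}

\begin{proof}
Choose a finite $A$ for which the closure of $\Gamma_A$ has maximal dimension, and let $G_1$ be the identity component of this closure. Adding finitely many letters does not change $G_1$. Hence $G_1$ is normal in $G$, and every finitely generated subgroup of $\Gamma$ has finite image in $G/G_1$. This quotient is a linear algebraic group over $\Q$, and the finite subgroups of $\GL_k(\Q)$ have bounded order. So $\Gamma$ has finite image in the connected group $G/G_1$, and $G_1=G$.
\end{proof}

\section{Counters and walls}\label{sec:walls}

Some guards cannot be circumvented: a positive integer that decreases by one at each step must reach zero. In this section we describe the algebraic form of this phenomenon.

\begin{definition}
A \emph{counter} is a nonzero homomorphism $\ell\colon\Gamma\to\Q$ whose kernel is not dense in $G$. We write $N_\ell$ for the identity component of the closure of $\ker\ell$. A point $z$ of a hypersurface $Z$ is a \emph{wall point} of $Z$ if $zN_\ell\subset Z$ for some counter $\ell$.
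\end{definition}

\begin{example}
Let $\Gamma=\Z^2$ act on the plane by translations, and let $Z$ be defined by $x(y-x^2)=0$. The counters are the nonzero rational linear forms. The wall points of $Z$ are those of the line $x=0$.
\end{example}

The group $N_\ell$ is defined over $\Q$ and contains $[G,G]$. We have $G/[G,G]=U\times T$, with $U$ a vector group and $T$ a torus. By a \emph{character} we mean a nontrivial morphism of algebraic groups from $G$ to $(\C,+)$ or to $\C^*$. A multiplicative character is defined over a number field. The \emph{rank} of an abelian group $B$ is $\dim_\Q(B\otimes\Q)$.

For each counter $\ell$ there is a character $\chi$ that is trivial on $N_\ell$. View its values in the $\Q$-vector space $\C$ or $\C^*\otimes\Q$. Since $\chi(\ker\ell)$ is finite, there is a vector $\rho$ with
\begin{equation}\label{eq:char}
\chi(g)=\ell(g)\,\rho\qquad\text{for all }g\in\Gamma.
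\end{equation}
Here $\rho\neq0$, since a finitely generated dense subgroup has infinite image under $\chi$. In particular, $\chi$ determines $\ell$ up to a scalar.

\begin{lemma}\label{lem:counters}
The following hold:
\begin{itemize}
\item[$(a)$] the counters span a finite-dimensional $\Q$-vector space $\Lambda$;
\item[$(b)$] for each counter $\ell$, the sequence $\ell(g_m)$ takes each value only finitely often;
\item[$(c)$] for each hypersurface $Z$ there are finitely many pairs $(\ell,c)$, with $\ell$ a counter and $c\in\Q$, such that every wall point $z\in\Gamma$ of $Z$ satisfies $\ell(z)=c$ for one of them.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Attach a character to each counter as in~\eqref{eq:char}, and treat the two kinds of characters separately. Additive characters lie in a finite-dimensional complex vector space, and multiplicative ones in a finite-dimensional rational vector space. So finitely many attached characters $\chi_i=\ell_i\rho_i$ span all the others. Any counter then satisfies a relation $\ell\rho=\sum_i\ell_i\,r_i\rho_i$ with scalars $r_i$. Applying a $\Q$-linear form that sends $\rho$ to $1$ puts $\ell$ in the span of the $\ell_i$.

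$(b)$ Otherwise infinitely many $g_m$ lie in one coset of the closure of $\ker\ell$. This coset contains $Y$, hence the identity. So the closure of $\ker\ell$ contains $Y$ and equals $G$, a contradiction.

$(c)$ The cosets of $[G,G]$ contained in $Z$ form a proper closed subset of $U\times T$. It lies in the zero set of a nonzero function $\sum_\chi P_\chi(u)\chi(t)$, where the $\chi\colon T\to\C^*$ are distinct homomorphisms and the $P_\chi$ are nonzero polynomials. Suppose that $zN_\ell\subset Z$, and let $U'\times T'$ be the image of $N_\ell$. A group of rank at most one is dense in $U/U'$, so $U'$ has codimension at most one.

If two of the $\chi$ agree on $T'$, their ratio is trivial on $N_\ell$. Otherwise, by linear independence of the restrictions to $T'$, every $P_\chi$ vanishes on a coset of $U'$. This coset is then one of the finitely many hyperplanes on which $P_\chi$ vanishes, and the corresponding linear form is trivial on $N_\ell$. By~\eqref{eq:char}, there are finitely many possibilities for $\ell$ up to scalars.

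Now fix $\ell$ and put $Q=G/N_\ell$. The cosets of $N_\ell$ contained in $Z$ form a proper closed subset of $Q$. We must show that it meets the image of $\Gamma$ in a finite set. If $Q$ is a vector group, it has dimension one and this is clear. Otherwise $Q$ has a multiplicative character $\chi$, defined over a number field. By~\eqref{eq:char}, the group $\ell(\Gamma)$ is isomorphic to $\chi(\Gamma)$ modulo torsion. It is therefore cyclic, because the multiplicative group of a number field is free modulo torsion. So the image of $\Gamma$ in $Q$ is a finite union of cosets of a cyclic group $\langle\gamma\rangle$. Since $Q$ is connected, every nonzero power of $\gamma$ generates a dense subgroup. By the Skolem--Mahler--Lech theorem~\cite{Lech}, a closed set that contains infinitely many points of such a coset contains an arithmetic progression of them, and hence equals $Q$.
\end{proof}

For each letter $e$ we fix pairs $(\ell,c)$ as in $(c)$ for $Z_e$, and call them the \emph{walls of $e$}. Although $\Gamma$ may be infinitely generated, finitely many letters suffice to recognize counters.

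\begin{lemma}\label{lem:sigma}
There is a finite set $\Sigma$ of letters such that:
\begin{itemize}
\item[$(a)$] $\Gamma_\Sigma$ is dense in $G$, and no nonzero element of $\Lambda$ vanishes on $\Gamma_\Sigma$;
\item[$(b)$] if $N\supset[G,G]$ is a proper closed subgroup of $G$ and $\Gamma_\Sigma N/N$ has rank at most one, then $N\supset N_\ell$ for some counter $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:dense} and~\ref{lem:counters}, $(a)$ holds for every sufficiently large $\Sigma$. We enlarge $\Sigma$ so that, whenever $\chi$ is a character and $\chi(\Gamma_\Sigma)$ has rank one, $\chi(\Gamma)$ has rank one too. For additive $\chi$ this is automatic. Indeed, a multiple of $\chi$ takes rational values on a dense set of rational points, so it is defined over $\Q$. For multiplicative $\chi$, rank at most one means that $\chi(g_i)\wedge\chi(g_j)=0$ in $\bigwedge^2(\C^*\otimes\Q)$ for all relevant $i,j$. In coordinates, these conditions are quadratic forms on the lattice $\mathrm{Hom}(G,\C^*)$. Finitely many of these forms span the rest, and we put the letters involved into $\Sigma$.

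Let $N$ be as in $(b)$. Each character $\chi$ that is trivial on $N$ has rank one on $\Gamma$, so it has the form $\ell_\chi\rho_\chi$ for a nonzero homomorphism $\ell_\chi\colon\Gamma\to\Q$. The group $\chi(\ker\ell_\chi)$ is finite, because a number field contains finitely many roots of unity. Hence $\ell_\chi$ is a counter. These counters are proportional on $\Gamma_\Sigma$, so by $(a)$ they are all multiples of one counter $\ell$. Thus every such $\chi$ is trivial on $N_\ell$. Since characters separate the points of $G/N$, we get $N_\ell\subset N$.
\end{proof}

Fix such a set $\Sigma$. A basis of $\Lambda$ gives a homomorphism $L\colon\Gamma\to\R^{\dim\Lambda}$, and we view counters as linear forms on this space. We write $L(w)$ for $L([w])$, and $\cone(A)$ for the convex cone generated by the $L(e)$ with $e\in A$. By Lemma~\ref{lem:sigma}$(a)$, the vectors $L(e)$ with $e\in\Sigma$ span the space.

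\section{Integer zeros of \texorpdfstring{$p$}{p}-adic exponential polynomials}\label{sec:zeros}

This section is independent of the previous ones, and its topology is the $p$-adic one. Let $p$ be a prime and $\nu\geq2$. Let $\Q_p\langle t_1,\dots,t_\nu\rangle$ be the ring of power series whose coefficients tend to zero, with the norm given by the largest coefficient. We fix a subspace $E$ of this ring, of dimension $D<p$, that is stable under translations by $\Z_p^\nu$. All implied constants depend only on $E$.

A \emph{flat} is a nonempty intersection of $\Z_p^\nu$ with an affine subspace. A \emph{rational hyperplane} is a flat defined by $\lambda\cdot t=c$, where $\lambda\in\Z^\nu\setminus\{0\}$ and $c\in\Z_p$. For $\varphi\in E$, remove from its zero set in $\Z_p^\nu$ all the rational hyperplanes that this set contains, and let $\cZ(\varphi)$ be the closure of what remains. Write $I_K=\{0,\dots,K-1\}$.

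\begin{proposition}\label{prop:count}
As $K\to\infty$ through powers of $p$, and uniformly in $\varphi\in E\setminus\{0\}$, the series $\varphi$ has $O(K^{\nu-1})$ zeros in $I_K^\nu$, and
\[
|\cZ(\varphi)\cap I_K^\nu|=o(K^{\nu-1}).
\]
\end{proposition}

We need two lemmas. The first uses a standard Noetherian argument, as in~\cite{DvdD}. Part $(b)$ of the second is a case of Oesterl\'e's bound~\cite{Oes}. We include the proofs because uniformity matters.

\begin{lemma}\label{lem:lines}
There is an integer $D'$ such that the following hold for every $\varphi\in E$:
\begin{itemize}
\item[$(a)$] for $a,v\in\Z_p^\nu$, the series $s\mapsto\varphi(a+sv)$ is zero or has at most $D'$ zeros in the closed unit disc of $\C_p$;
\item[$(b)$] if $\varphi$ does not vanish identically on a flat $\Pi$ of dimension $k$, then it has at most $kD'S^{k-1}$ zeros in $\Pi\cap(B_1\times\dots\times B_\nu)$, for any sets $B_i\subset\Z_p$ of size $S$.
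\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Fix a basis of $E$ with coefficients in $\Z_p$, and scale $\varphi$ so that its coordinates $c$ lie in $\Z_p$. Then $\varphi(a+sv)=\sum_jf_j(c,a,v)s^j$, where the $f_j$ tend to zero in the Noetherian ring $\Z_p\langle c,a,v\rangle$. Let $\mathfrak a$ be the ideal they generate. By the Artin--Rees lemma, there is $D'$ such that $f_0,\dots,f_{D'}$ generate $\mathfrak a$ and $f_j\in p\mathfrak a$ for $j>D'$. So a nonzero specialization has all its largest coefficients in degrees at most $D'$. The Weierstrass preparation theorem gives the claim.

$(b)$ We use induction on $k$, the case $k=0$ being trivial. Slice $\Pi$ by the values of a coordinate that is not constant on it. Choose $a\in\Pi$ with $\varphi(a)\neq0$, and choose $v\in\Pi-a$ for which that coordinate has the largest absolute value. The line $a+\Z_pv$ meets every slice, so $\varphi$ vanishes identically on at most $D'$ slices. These contain at most $D'S^{k-1}$ points of the grid. The other slices contribute at most $S\cdot(k-1)D'S^{k-2}$ zeros.
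\end{proof}

\begin{lemma}\label{lem:zoom}
Let $q$ be a sufficiently large power of $p$, depending only on $E$, and let $\varphi\in E\setminus\{0\}$. Then:
\begin{itemize}
\item[$(a)$] for $a\in\Z_p^\nu$, the series $\varphi(a+qt)$, scaled to norm one, differs from a polynomial of degree less than $D$ by a series of norm $O(1/q)$;
\item[$(b)$] the zeros of $\varphi$ in $\Z_p^\nu$ lie in $O(q^{\nu-1})$ classes modulo $q$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Since $E$ is finite-dimensional and stable under translations, it is stable under partial derivatives. Let $E_j$ consist of its elements that vanish to order at least $j$ at the origin. If $E_j=E_{j+1}$, then $E_j$ is stable under derivatives and is therefore zero. Hence $E_D=0$. By equivalence of norms, there is $\kappa>0$ such that the part of degree less than $D$ of any $f\in E$ has norm at least $\kappa\|f\|$. Take $f(t)=\varphi(a+t)$. The part of $f(qt)$ of degree less than $D$ has norm at least $\kappa\|f\|q^{1-D}$, while the rest has norm at most $\|f\|q^{-D}$.

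$(b)$ Let $\varphi(a)=0$. By $(a)$, the scaled series $\varphi(a+qt)$ reduces modulo $p$ to a nonzero polynomial of degree less than $p$ that vanishes at the origin. Its leading form is nonzero at some $v\in I_p^\nu\setminus\{0\}$. Assign $v$ to the class of $a$. For every $a'$ in this class, the series $s\mapsto\varphi(a'+qsv)$ has nonconstant reduction under the same scaling. So it is nonzero and has a zero in the closed unit disc of $\C_p$. For fixed $v$, all classes are met by $q^{\nu-1}$ suitably chosen lines in direction $v$. By Lemma~\ref{lem:lines}$(a)$, each line meets at most $D'$ classes to which $v$ is assigned.
\end{proof}

We also use a theorem of Pila~\cite{Pila}. An irreducible polynomial in $\Q[t_1,\dots,t_\nu]$ of degree between $2$ and $D$ has $O(S^{\nu-3/2+\epsilon})$ zeros in $I_S^\nu$, with a constant depending only on $\nu$, $D$ and $\epsilon$. (If the polynomial is not absolutely irreducible, its rational zeros lie in the intersection of two conjugate components, and the bound is elementary.)

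\begin{proof}[Proof of Proposition~\ref{prop:count}]
The first claim is a case of Lemma~\ref{lem:lines}$(b)$. For the second, we begin by showing that for every rational hyperplane $\Pi$ and every grid $B$ with sides of size $S$,
\begin{equation}\label{eq:plane}
|\cZ(\varphi)\cap\Pi\cap B|=O(S^{\nu-2}).
\end{equation}
Write $\varphi=(\lambda\cdot t-c)^j\varphi_1$, where $j\geq0$, the linear factor defines $\Pi$, and $\varphi_1$ does not vanish identically on $\Pi$. Then $\varphi_1$ vanishes on $\cZ(\varphi)$. On $\Pi$ it is a nonzero multiple of a $j$th derivative of $\varphi$, which belongs to $E$. So Lemma~\ref{lem:lines}$(b)$ gives~\eqref{eq:plane}.

Suppose that for some $\epsilon>0$ and infinitely many $K$ there is $\varphi_K\neq0$ in $E$ with $|\cZ(\varphi_K)\cap I_K^\nu|\geq\epsilon K^{\nu-1}$. Fix a power $S$ of $p$, and put $q=K/S$. By Lemma~\ref{lem:zoom}$(b)$, for large $K$ there are $a\in I_q^\nu$ and $T\subset I_S^\nu$ with
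\[
a+qT\subset\cZ(\varphi_K),\qquad |T|\geq\epsilon'S^{\nu-1},
\]
where $\epsilon'>0$ does not depend on $S$ or $K$. The same set $T$ occurs for infinitely many $K$. By Lemma~\ref{lem:zoom}$(a)$ and compactness, a nonzero polynomial of degree less than $D$ vanishes on $T$. Since $T$ consists of integer points, we may take its coefficients to be rational. Each of its linear factors vanishes at $O(S^{\nu-2})$ points of $T$, by~\eqref{eq:plane}. Each of its other irreducible factors vanishes at $O(S^{\nu-4/3})$ points, by Pila's theorem. For large $S$ this contradicts the lower bound on $|T|$.
\end{proof}

\section{Constructing a periodic run}\label{sec:run}

We now prove Theorem~\ref{thm:main}. A suitable random word of length $O(K)$ hits a given obstacle with probability $o(1/K)$, once walls are excluded. So with high probability it also makes the next $O(K)$ steps harmless, and the process can continue forever. Walls are handled separately, by choosing the direction of travel.

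\subsection{Random words}\label{sub:random}

Fix a finite set of letters $A\supset\Sigma$ and a hypersurface $C'$. Let $d=\dim G\geq1$, and let $d_0$ bound the degrees of polynomials defining $C'$ and the $Z_e$ with $e\in A$. Choose an odd prime $p$ with
\[
\Gamma_A\subset\GL_r(\Z_p),\qquad p>(r^2+1)^{4dd_0(r^2+|\Sigma|)},
\]
and embed the field $\Q_p$ in $\C$. Let $\cG$ be the $p$-adic closure of $\Gamma_A$, and let $\cG_k$ be its subgroup of matrices congruent to $1$ modulo $p^k$. Since $\cG$ is compact, the matrices of words over $A$ are $p$-adically dense in it. As in Skolem's method, for $\beta\in\cG_1$ the entries of $\beta^t=\sum_j\binom tj(\beta-1)^j$ lie in $\Q_p\langle t\rangle$. The next lemma provides an ordered basis in the sense of Lazard~\cite{Laz}.

\begin{lemma}
There are at most $r^2$ words over $A$, with matrices $b_1,\dots,b_{s_0}\in\cG_1$, such that $t\mapsto b_1^{t_1}\cdots b_{s_0}^{t_{s_0}}$ is a $p$-adic homeomorphism from $\Z_p^{s_0}$ onto $\cG_1$.
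\end{lemma}

\begin{proof}
The map $1+p^kX\mapsto X\bmod p$ identifies $\cG_k/\cG_{k+1}$ with a subspace $W_k$ of $\mathbb F_p^{r\times r}$. Taking $p$th powers shows that $W_k\subset W_{k+1}$. Choose a basis adapted to this chain. If the $i$th basis vector first appears in $W_{k_i}$, lift it to the matrix $b_i\in\cG_{k_i}$ of a word. The group $\cG_k/\cG_{k+1}$ is central in $\cG_1/\cG_{k+1}$, and has as a basis the elements $b_i^{p^{k-k_i}}$ with $k_i\leq k$. By induction on $k$, the product map therefore induces a bijection from $\prod_i\Z/p^{\max(k-k_i,0)}\Z$ onto $\cG_1/\cG_k$. Pass to the limit.
\end{proof}

Extend the list to $b_1,\dots,b_s$ by adding, for each $e\in\Sigma$, a positive power of $[e]$ that lies in $\cG_1$. Put $\psi(t)=b_1^{t_1}\cdots b_s^{t_s}$. Let $\Theta$ be the product of four copies of $\psi$, and let $\Psi$ be the product of $d$ copies of $\Theta$, all in separate variables. Thus $\Psi$ has $\nu=4ds$ variables, and it is a $p$-adically open map onto $\cG_1$.

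We record two consequences of the identity theorem for power series. First, $\cG_1$ is dense in the connected group $G$, so $\psi$ maps every nonempty $p$-adic open set to a dense subset of $G$. Second, the image of a flat under $\Psi$, or under a partial product, has irreducible closure, because power series rings are integral domains.

\begin{lemma}\label{lem:identify}
Let $Z$ be a hypersurface, let $g,y\in G$, and let $\Pi\subset\Z_p^\nu$ be a rational hyperplane with $g\Psi(\Pi)y\subset Z$. Then every point of $g\Psi(\Pi)y$ is a wall point of $Z$.
\end{lemma}

\begin{proof}
Fix $\tau\in\Pi$. Write $t=(t^1,\dots,t^d)$ according to the copies of $\Theta$, and split the integer normal vector $\lambda$ of $\Pi$ in the same way. For $0\leq i\leq d$, let $P_i$ be the closure of
\[
\{\Theta(t^1)\cdots\Theta(t^i):\ t\in\Pi,\ t^j=\tau^j\text{ for }j>i\}.
\]
These sets are irreducible, and
\begin{equation}\label{eq:inside}
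g\,P_i\,\Theta(\tau^{i+1})\cdots\Theta(\tau^d)\,y\subset Z.
\end{equation}
So their $d+1$ dimensions are all less than $d$. Moreover $P_{i-1}\Theta(t^i)\subset P_i$ whenever $\lambda^i\cdot t^i=\lambda^i\cdot\tau^i$. Hence for some $i$ we have $\dim P_{i-1}=\dim P_i$, and all these inclusions are equalities. Let $N=\{x\in G:P_{i-1}x=P_{i-1}\}$, which is a proper closed subgroup. With $\mu=\lambda^i$, the coset $N\Theta(t)$ is constant on
\[
\Pi'=\{t\in\Z_p^{4s}:\mu\cdot t=\mu\cdot\tau^i\}.
\]
The vector $\mu$ is nonzero on each of the four copies of $\psi$, since otherwise this coset would be dense.

Write $\Theta(t)=\beta_1^{t_1}\cdots\beta_{4s}^{t_{4s}}$, and let $\pi_j$ be the product of the factors before position $j$. Choose a position $k$ in the first copy with $\mu_k\neq0$, and let $j$ be any position in the third copy. Given $t\in\Pi'$, we may decrease $t_k$ by $\mu_j$ and increase $t_j$ by $\mu_k$ without leaving $\Pi'$. This multiplies $\Theta(t)$ on the left by
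\[
\gamma^{-\mu_j}\,\pi_j\beta_j^{\mu_k}\pi_j^{-1},\qquad\text{where }\gamma=\pi_k\beta_k\pi_k^{-1}.
\]
So this element belongs to $N$. Now keep the variables of the first and third copies fixed. Let those of the second copy range over a small $p$-adic ball, and adjust the fourth copy so as to stay in $\Pi'$. Then $\gamma$ is fixed, while $\pi_j$ ranges over a dense subset of $G$. Therefore
\begin{equation}\label{eq:conj}
x\beta_j^{\mu_k}x^{-1}\in\gamma^{\mu_j}N\qquad\text{for all }x\in G.
\end{equation}

Let $\mathcal C_j$ be the conjugacy class of $\beta_j^{\mu_k}$. The closed subgroup generated by all the sets $\mathcal C_j^{-1}\mathcal C_j$ is normal, and by~\eqref{eq:conj} it lies in $N$. Modulo this subgroup, the elements $b_1^{\mu_k},\dots,b_s^{\mu_k}$ are central. They generate a dense subgroup of $G$, because its closure contains $\psi(\mu_k\Z_p^s)$. Hence $N\supset[G,G]$.

By~\eqref{eq:conj}, each $b_j^{\mu_k}$ is an integer power of $\gamma$ modulo $N$. So $\Gamma_\Sigma N/N$ has rank at most one, and Lemma~\ref{lem:sigma} gives a counter $\ell$ with $N_\ell\subset N$. Finally, the left side of~\eqref{eq:inside} for the index $i-1$ contains $g\Psi(\tau)y$, and it is stable under the normal subgroup $N$.
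\end{proof}

\subsection{Avoiding everything except walls}

Let $O_e$ be the set of points of $Z_e\cap\Gamma$ that are not wall points of $Z_e$. A word is \emph{clear} at $y\in\Gamma$ if, when it is read from $y$, each of its letters $e$ is applied at a point outside $O_e$.

\begin{proposition}\label{prop:steer}
Let $A\supset\Sigma$ be a finite set of letters, $v\in\cone(A)$, $\delta>0$, and let $C'$ be a hypersurface. There are a number $M>0$, a finite set $\cW$ of nonempty words over $A$, and a hypersurface $C$ such that:
\begin{itemize}
\item[$(a)$] $\|L(w)-Mv\|\leq\delta M$ for all $w\in\cW$;
\item[$(b)$] for each $y_0\in\Gamma\setminus C$ there is an ultimately periodic sequence $w_1,w_2,\dots$ in $\cW$ such that $w_1w_2\cdots$ is clear at $y_0$ and $[w_1\cdots w_j]y_0\notin C'$ for all $j\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $p$, $\cG$ and $\Psi$ as in Section~\ref{sub:random}, and let $K$ be a large power of $p$. For $t\in I_K^\nu$, the matrix $\Psi(t)$ is the matrix of a word $\sigma(t)$ of length $O(K)$. Write $v=\sum_{e\in A}v_eL(e)$ with $v_e\geq0$, and let $u$ contain $1+\lfloor M_0v_e\rfloor$ copies of each $e\in A$. Put
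\[
w(t)=\sigma(t)u^K,\qquad \cW=\{w(t):t\in I_K^\nu\},\qquad M=M_0K.
\]
Then $\|L(w(t))-Mv\|=O(K)$, with a constant independent of $M_0$. We fix $M_0$ so that $(a)$ holds for every $K$. The words $w(t)$ have length $O(K)$. Let $C$ be the set of points at which some word of $\cW$ is not enabled. It is a finite union of translates of the $Z_e$.

Write $\Psi(t)=\beta_1^{t_1}\cdots\beta_\nu^{t_\nu}$. Let $E$ be spanned by the products $\prod_jf_j(\beta_j^{t_j})$, where each $f_j$ is a polynomial of degree at most $d_0$ in the matrix entries. This space is stable under translations, and $\dim E\leq(r^2+1)^{d_0\nu}<p$. For $g,y\in G(\Q_p)$, substituting $g\Psi(t)y$ into the equation of $C'$ or of $Z_e$, with $e\in A$, gives a nonzero element of $E$. Note that $E$ does not depend on $g$ or $y$.

For the rest of the proof the topology is the $p$-adic one. Let $y_0\in\Gamma$, let $X=\cG y_0$, and let $\overline O_e$ be the closure of $O_e\cap X$ in the compact space $X$. Take $g\in\cG$ and $y\in X$, and let $\varphi\in E$ be obtained from $Z_e$ as above. The map $t\mapsto g\Psi(t)y$ into $X$ is open. So if $g\Psi(t)y\in\overline O_e$, then $t$ is a limit of points $t'$ with $g\Psi(t')y\in O_e$. By Lemma~\ref{lem:identify}, such a point $t'$ lies on no rational hyperplane on which $\varphi$ vanishes. Hence $t\in\cZ(\varphi)$, and Proposition~\ref{prop:count} gives
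\begin{equation}\label{eq:small}
\Pr\big(g\Psi(t)y\in\overline O_e\big)=o(1/K),\qquad \Pr\big(g\Psi(t)y\in C'\big)=O(1/K),
\end{equation}
for $t$ uniform in $I_K^\nu$. Both bounds are uniform in $y_0$, $g$ and $y$.

Call a word \emph{strictly clear} at $y\in X$ if each of its letters $e$ is applied outside $\overline O_e$. This is an open condition on $y$. Call $y$ \emph{safe} if $w(t)$ is strictly clear at $y$ for at least three quarters of the $t\in I_K^\nu$.

Fix any $y\in X$ and $t'\in I_K^\nu$. When $w(t')$ is read from $[w(t)]y$, each of its $O(K)$ letters is applied at a point $g\Psi(t)y$ with $g$ independent of $t$. By~\eqref{eq:small}, it fails to be strictly clear with probability $o(1)$. Averaging over $t'$ and applying Markov's inequality, we see that $[w(t)]y$ is unsafe with probability $o(1)$. We can therefore fix $K$, independently of $y_0$, so that
\begin{equation}\label{eq:safe}
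\Pr\big([w(t)]y\text{ is safe and not in }C'\big)\geq 3/4\qquad\text{for all }y\in X.
\end{equation}

It remains to make the choices periodic. Let $S_k$ be the set of $y\in X$ such that $\cG_ky$ misses $C'$ and, for at least three quarters of the $t$, the word $w(t)$ is strictly clear at every point of $\cG_ky$. These sets are unions of $\cG_k$-cosets, and they increase to the set of safe points outside $C'$. By~\eqref{eq:safe}, the increasing open sets
\[
\{y\in X:\Pr([w(t)]y\in S_k)\geq3/4\}
\]
cover $X$. By compactness one of them equals $X$, and we fix its index $k$.

Since $\cG_k$ is normal in $\cG$, words map $\cG_k$-cosets to $\cG_k$-cosets. For each of the finitely many cosets in $S_k$, we can thus choose a word of $\cW$ that is strictly clear on the coset and maps it into $S_k$. If $y_0\notin C$, then all words of $\cW$ are strictly clear at $y_0$, because $\overline O_e\subset Z_e$. One of them leads into $S_k$. From there we follow the chosen words. The resulting sequence is ultimately periodic and satisfies $(b)$.
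\end{proof}

\subsection{A route between the walls}

Put $\xi_m=L(g_m)$. There are countably many counters. By a diagonal argument, we can restrict $m$ to an infinite set $J$ along which each counter $\ell$ is either \emph{divergent}, meaning that $|\ell(\xi_m)|\to\infty$, or \emph{bounded}. Let $\cF(A)$ be the set of divergent counters that occur in the walls of the letters in $A$.

For large $m$, the point $\xi_m$ is far from the divergent walls of any fixed alphabet. However, every direction available in that alphabet may lead back to one of its walls, and a new letter brings new walls. The next lemma resolves this circularity by adding letters in stages.

\begin{lemma}\label{lem:route}
After shrinking $J$, there are finite sets of letters $\Sigma\subset A_0\subset\dots\subset A_k$, vectors $v_i$ in the interior of $\cone(A_i)$, a constant $\eta>0$, numbers $T_m\to\infty$, and times
\[
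0=t_{m,0}\leq\dots\leq t_{m,k}=O(\|\xi_m\|),\qquad t_{m,k+1}=\infty\qquad(m\in J)
\]
with the following property. Let $\gamma_m$ be the path that starts at $\xi_m$ and has velocity $v_i$ between times $t_{m,i}$ and $t_{m,i+1}$. Then
\begin{equation}\label{eq:route}
|\ell(\gamma_m(t))|\geq T_m+\eta t\qquad\text{for }\ell\in\cF(A_i)\text{ and }t_{m,i}\leq t\leq t_{m,i+1}.
\end{equation}
\end{lemma}

\begin{proof}
We use only that the vectors of $\Sigma$ span the ambient real vector space, that each letter carries finitely many linear forms, and that these forms diverge along $(\xi_m)_{m\in J}$. We prove the statement in this generality, by induction on the dimension. If there are no forms, as is the case in dimension zero, take $k=0$ and $A_0=\Sigma$.

Otherwise $r_m=\|\xi_m\|\to\infty$, and we may assume that $\xi_m/r_m$ tends to a unit vector $\theta$. Apply the induction hypothesis in the quotient by $\R\theta$, keeping only the forms that vanish at $\theta$. A linear surjection maps the interior of a full-dimensional convex cone onto the interior of its image. So we can lift each $v_i$ to the interior of $\cone(A_i)$. Then~\eqref{eq:route} holds for the forms that vanish at $\theta$, and $t_{m,k}=o(r_m)$.

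We add one more stage. Choose $0<\epsilon<1$ such that $\epsilon|\ell(v_k)|<|\ell(\theta)|/2$ for all $\ell\in\cF(A_k)$ with $\ell(\theta)\neq0$. For a large $j\in J$, put $A_{k+1}=A_k\cup\{e_j\}$. The vector
\[
v_{k+1}=\theta+\epsilon v_k=\frac{\xi_j}{r_j}+\epsilon\Big(v_k+\frac{\theta-\xi_j/r_j}{\epsilon}\Big)
\]
lies in the interior of $\cone(A_{k+1})$. A small change of $v_k$ preserves these conditions, and preserves the inequalities already obtained with $\eta/2$ in place of $\eta$. So we may assume that $\ell(v_{k+1})\neq0$ for all $\ell\in\cF(A_{k+1})$.

Switch to the velocity $v_{k+1}$ at time $t_{m,k+1}=\epsilon r_m$. Uniformly in $t$, we have
\[
\gamma_m(t)=\begin{cases}
r_m\theta+tv_k+o(r_m)&\text{if }t\leq\epsilon r_m,\\
\big((1-\epsilon)r_m+t\big)v_{k+1}+o(r_m)&\text{if }t\geq\epsilon r_m.
\end{cases}
\]
In all the cases of~\eqref{eq:route} not yet covered, it follows that $|\ell(\gamma_m(t))|\geq c(r_m+t)$ for some $c>0$ and all large $m$. Decrease $\eta$ and $T_m$ accordingly.
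\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the data of Lemma~\ref{lem:route}, and choose $\delta>0$ with $\delta\|\ell\|\leq\eta$ for all $\ell\in\cF(A_k)$. Put $C_{k+1}=\emptyset$. For $i=k,\dots,0$, apply Proposition~\ref{prop:steer} to $A_i$, $v_i$, $\delta$ and $C_{i+1}$, obtaining $M_i$, $\cW_i$ and $C_i$. Let $w_0$ be the word given by Lemma~\ref{lem:escape} for $C_0$. None of these objects depends on $m$.

For a large $m\in J$, we build an infinite word. It begins with $e_mw_0$, which is enabled at $1$ and ends outside $C_0$. In stage $i<k$, we follow the sequence of Proposition~\ref{prop:steer} for
\[
1+\lfloor(t_{m,i+1}-t_{m,i})/M_i\rfloor
\]
words of $\cW_i$, and end outside $C_{i+1}$. In stage $k$ we follow the whole sequence. The resulting word is ultimately periodic, and it is clear. It remains to show that no letter $e$ of these stages is applied at a wall point of $Z_e$.

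Suppose that $e$ is applied at $y$ during stage $i$, after $j$ complete words of that stage. The time $t=t_{m,i}+jM_i$ lies between $t_{m,i}$ and $t_{m,i+1}$. Proposition~\ref{prop:steer}$(a)$ gives
\[
\|L(y)-\gamma_m(t)\|\leq B+\delta t,
\]
where $B$ is independent of $m$ and $t$. It accounts for $w_0$, for the rounding in each stage, and for the unfinished word. Let $(\ell,c)$ be a wall of $e$.

If $\ell$ is divergent, then~\eqref{eq:route} gives $|\ell(y)|\geq T_m-B\|\ell\|$. This exceeds $|c|$ when $m$ is large.

If $\ell$ is bounded, let $Q$ be a common denominator of $c$, of $\ell([w_0])$, and of the values of $\ell$ on the letters of $A_k$. Then $\ell(y)-c\in\ell(g_m)+Q^{-1}\Z$. The bounded sequence $\ell(g_m)$ takes each value finitely often, by Lemma~\ref{lem:counters}$(b)$. So it lies outside $Q^{-1}\Z$ when $m$ is large, and $\ell(y)\neq c$.

The letters of $A_k$ have finitely many walls, so one value of $m$ works for all of them. The word is then enabled at $1$. Prefixing $u_0$ proves the theorem.
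\end{proof}

\section{Deciding termination}\label{sec:algo}

We now turn Theorem~\ref{thm:main} into an algorithm, first for recursive programs and then for three variants.

\subsection{Recursive programs}

\begin{definition}\label{def:program}
A \emph{recursive affine program with inequation guards} has finitely many locations and instructions. A configuration is a nonempty stack of frames $(q,\xb)$, with $q$ a location and $\xb\in\Q^n$. Each instruction is attached to a location, and may be chosen when the top frame $(q,\xb)$ is at that location. It has one of three forms:
\begin{itemize}
\item a \emph{command} $(h,F)$ with target $q'$ requires $h(\xb)\neq0$, and replaces the top frame by $(q',F(\xb))$;
\item a \emph{call}, given by locations $q_0,q'$ and affine maps $F\colon\Q^n\to\Q^n$ and $R\colon\Q^{2n}\to\Q^n$, pushes the frame $(q_0,F(\xb))$;
\item a \emph{return} requires at least two frames. If the top frame holds $\yb$ and the one below holds $\xb$, it replaces both by $(q',R(\xb,\yb))$, where $q'$ and $R$ belong to the matching call.
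\end{itemize}
The program \emph{terminates} from a frame if it has no infinite run from the stack consisting of that frame.
\end{definition}

The maps $F$ and $R$ model parameters, return values and global variables. The loop $\mL(\ab,h,(F_1,\dots,F_k))$ is a program with one location and no calls.

A \emph{$q$-block} is a nonempty sequence of instructions that can be executed, ignoring guards, from a single frame at $q$, and that ends with its top frame at $q$. It may leave calls pending. A $q$-block $w$ never inspects frames below the one where it starts. So its effect on the top frame is that of a command $(h_w,F_w)$, which we can compute. Concatenations of $q$-blocks are $q$-blocks.

In Algorithm~\ref{alg:term}, the procedure \textsf{HasZero} decides the Skolem problem.

\begin{algorithm}[ht]
\caption{\textsf{Terminates}}\label{alg:term}
\begin{algorithmic}[1]
\Require A program as in Definition~\ref{def:program} and an initial frame.
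\Ensure \texttt{True} if the program terminates from that frame; \texttt{False} otherwise.
\For{$k=1,2,\dots$}
\If{there is no run of length $k$}
\State\Return \texttt{True};
\EndIf
\ForAll{top frames $(q,\bb)$ reached by a run of length at most $k$}
\ForAll{$q$-blocks $w$ of length at most $k$}
\If{$\textsf{HasZero}\big((h_w(F_w^{\,j}(\bb)))_{j\geq0}\big)=\texttt{False}$}
\State\Return \texttt{False};
\EndIf
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:skolem}]
Composition with $F_w$ is a linear operator on the polynomials of degree at most $\deg h_w$. So the argument of \textsf{HasZero} is a linear recurrence sequence that we can compute. Both answers of Algorithm~\ref{alg:term} are clearly correct. If the program terminates, K\"onig's lemma bounds the length of its runs, and the algorithm stops.

Suppose that there is an infinite run. There are infinitely many times after which the stack never becomes lower than it is at that time. At infinitely many of them the top frame is at the same location $q$. Cutting the run at these times gives a prefix followed by an infinite sequence of $q$-blocks, possibly all different. Apply Theorem~\ref{thm:main} to their commands. We obtain a finite run after which a single $q$-block can be repeated forever, and the algorithm eventually finds it.

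Conversely, the Skolem problem is the termination problem for a loop with one linear branch and a linear guard.
\end{proof}

\subsection{Parameters, inputs and nonlinear assignments}

\begin{corollary}
Each of the following problems is Turing reducible to the Skolem problem:
\begin{itemize}
\item[$(a)$] termination of a program as in Definition~\ref{def:program} from all initial values in a variety $X\subset\C^n$ given by rational polynomials;
\item[$(b)$] termination of such a program from a rational frame, when it may also assign an arbitrary real number to a variable;
\item[$(c)$] termination of a loop $\mL(\ab,h,(F_1,\dots,F_k))$ with polynomial assignments over $\Q$, provided that there are positive integer weights $d_1,\dots,d_n$ for the variables such that the $i$th component of every $F_j$ has weighted degree at most $d_i$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ We may assume that the ideal $I\subset\Q[\xb]$ of $X$ is prime. Let $\zeta\in X$ be a point at which no other rational polynomial vanishes. A sequence of instructions that can be run from some point of $X$ can be run from $\zeta$. Along such a run each frame holds $T(\zeta)$ for a rational affine map $T$, and we take the coefficients of $T$ as the new variables. The assignments remain affine. The test $h(T(\zeta))\neq0$ says that the normal form of $h\circ T$ modulo $I$ is nonzero. The sum of the squares of its coefficients is a rational polynomial in $T$, which we use as the new guard.

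$(b)$ Call a sequence of instructions \emph{feasible} if it respects the locations and the stack, and each guard along it is a nonzero polynomial in the real numbers assigned so far. By choosing algebraically independent numbers, we see that there is an infinite run if and only if there is an infinite feasible sequence.

Now let the assigned numbers be independent standard Gaussian variables. The top frame is then Gaussian, with a rational mean $\mu$ and a rational covariance matrix $S$. A block with fresh inputs $\yb$ has the form $\xb\mapsto P\xb+P'\yb+\mathbf c$, with a guard $h(\xb,\yb)$. It acts on $(\mu,S)$ by the affine map
\[
(\mu,S)\longmapsto(P\mu+\mathbf c,\ PSP^{\mathsf T}+P'P'^{\mathsf T}).
\]
It preserves feasibility exactly when the expectation of $h(\xb,\yb)^2$ is nonzero. This expectation is a computable rational polynomial in $(\mu,S)$. Blocks are therefore commands on $(\mu,S)$, and the proof of Theorem~\ref{thm:skolem} applies with feasible sequences in place of runs.

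$(c)$ The span of the monomials of weighted degree at most $\max_id_i$ is stable under substitution of each $F_j$. With these monomials as variables, the assignments are linear.
\end{proof}

\begin{remark}
Neighbouring problems are undecidable. With equations as additional guards, affine programs simulate two-counter machines. With inequations alone they simulate reset nets, for which finiteness of the reachable set is undecidable~\cite{DFS}. Hence the ideal of all polynomial invariants is not computable for the programs of Definition~\ref{def:program}, even without recursion. Termination of reset nets has no primitive recursive algorithm~\cite{Sch}, so neither has our problem.
\end{remark}

\section{Conclusion}

Over the rational numbers, an infinite run of affine commands with inequation guards can always be replaced by an ultimately periodic one. As a result, termination of branching and recursive programs built from such commands is equivalent to the Skolem problem.

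The proof gives no explicit bound on the periodic witness, and Algorithm~\ref{alg:term} is not meant as a practical method. We also leave general polynomial assignments open. For two commands with the same assignment and different guards, the analogue of Theorem~\ref{thm:main} already says that two disjoint sets of return times to hypersurfaces can be separated by an ultimately periodic set. This would follow from the dynamical Mordell--Lang conjecture, and we know no other proof of it.

\end{document}
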